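# Iterative Rank-1 Deflation Stalls on Open Sets of Low-Rank Tensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** The deflation-based CP decomposition algorithm (DCPD) fits $R$ rank-1 terms to a tensor by replacing each term in turn with a rank-1 approximation of what the others leave unexplained. It has been reported to converge almost surely to an exact decomposition. We prove that this is false, even when every rank-1 approximation is globally optimal. First, for every order $N\ge3$ and every rank $r\ge3$, DCPD with $R=r$ fails on an open set of real rank-$r$ tensors. Second, failure on an open set persists for all $R$ up to a constant multiple of $r^{N-1}$. For three-way tensors, this also holds with the algebraic rank-1 method SeROAP. Third, the error that remains can be large. DCPD may leave 99% of the norm unexplained with $r^{1.26}$ terms for three-way tensors, and with exponentially many terms for real tensors of high order.

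## I. Introduction

The canonical polyadic (CP) decomposition writes a tensor as a sum of rank-1 terms. It is a standard tool in signal processing, chemometrics and data analysis [3], although it is hard to compute in the worst case [4]. A matrix can be decomposed by repeatedly subtracting a best rank-1 approximation, and so can an orthogonally decomposable tensor [5]. For other tensors, such a subtraction may increase the rank [6], and minimal decompositions obtained in this way are exceptional [7], [8].

Da Silva, Comon and de Almeida proposed to repair deflation by revisiting the terms cyclically. They reported in [2] that the resulting algorithm, DCPD, converges almost surely. In [1] they related its convergence to the angles between terms and residuals. They also conjectured that it succeeds with high probability under some absolutely continuous distribution of low-rank tensors, and their simulations pointed to a uniform one. Behind these statements lies a basic question: if best rank-1 approximations are available, does deflation decompose almost every low-rank tensor?

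Related guarantees require incoherent factors [9] or many more terms than the rank $r$. A modified gradient descent works with polynomially many terms in $r$, up to a logarithm of the dimension [10]. For three-way tensors, $O(r^2)$ terms suffice for a randomly initialized form of alternating least squares [11]. Whether such methods need a superlinear number of terms is asked in [12]. Non-strict spurious local minima for specially chosen targets are constructed in [10]. However, a bad local minimum does not by itself answer the question above. DCPD computes its own starting point from the data, and its updates are global. One must show that it reaches the trap, and that it still does so after the tensor is perturbed.

This paper answers the question negatively, with three results.

First, we treat the case where the rank is known. For every $N\ge3$ and $r\ge3$, DCPD with $r$ terms fails on an open set of real rank-$r$ tensors of order $N$ (Theorem V.1). The smallest example has rank 3 and size $3\times3\times3$, which are the rank and smallest size in the decomposition experiments of [1]. Failure therefore has positive probability for Gaussian or uniform factor matrices.

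Second, we show that overestimating the rank does not restore almost sure convergence for any $R$ below a constant multiple of $r^{N-1}$ (Theorem V.4). For $N=3$, the range is $R<\lfloor r/16\rfloor^2$, and the result covers the SeROAP variant recommended in [1]. In certain binary formats, DCPD fails on tensors of rank at most $N+1$ for every $R$ below the generic rank $2^N/(N+1)$ (Corollary V.5).

Third, we show that DCPD can fail even as an approximation method (Theorem V.7). For three-way tensors, it may capture a vanishing fraction of the energy with $r^{3/\omega-\delta}$ terms, where $\omega$ is the exponent of matrix multiplication. For real tensors of large order $N$ and rank at most $N^{11}$, a fixed reduction of the error may require a constant multiple of $2^N$ terms.

Several ingredients come from earlier work. Terms that are pairwise orthogonal in two modes were studied in [7]. The closest construction to ours is that of Ribot et al. [8], who build long decompositions of this kind from Latin hypercubes and note that their length can far exceed the rank. Their terms are critical rank-1 approximations. We make the terms globally optimal and the partial sums stable, while keeping the rank low. The link between codes and independent tangent spaces appears in [13]. The spectral norm bounds for matrix multiplication and for complex multiplication can be found in [14] and [15].

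Sections II and III give the notation and the algorithms. Section IV contains local properties of rank-1 approximation, and Section V proves the results on deflation. One probabilistic estimate is left to the Appendix.

## II. Notation

The field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, and tensors belong to $V=\mathbb K^{I_1\times\cdots\times I_N}$ with $N\ge3$. Smaller arrays are padded with zeros when necessary. We write $\otimes$ for the tensor product, $\boxtimes$ for the Kronecker product, $e_i$ for coordinate vectors and $\|\cdot\|$ for the Frobenius norm.

The spectral norm $\|Y\|_\sigma$ is the maximum of $|\langle Y,U\rangle|$ over rank-1 tensors $U$ of unit norm. The best rank-1 approximations of $Y$ are the tensors $\langle Y,U\rangle U$ for which $U$ attains this maximum.

The nonzero rank-1 tensors form a smooth manifold $\mathcal S$. Its tangent space at $X=u_1\otimes\cdots\otimes u_N$ is
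$$\operatorname{Tan}(X)=\sum_{k=1}^N u_1\otimes\cdots\otimes u_{k-1}\otimes\mathbb K^{I_k}\otimes u_{k+1}\otimes\cdots\otimes u_N,$$
and $P_X$ is the orthogonal projector onto it. If the factors of $X,X'\in\mathcal S$ are orthogonal in at least two modes, then $X'\perp\operatorname{Tan}(X)$.

## III. Description of the Algorithms

### A. Deflation-based CP decomposition

DCPD takes a tensor $T$, a number of terms $R\ge1$ and a rank-1 approximation method $\phi$. It starts from $X_1=\cdots=X_R=0$ and repeats the following *sweep*:
$$X_t\leftarrow\phi\Big(T-\sum_{s\ne t}X_s\Big),\qquad t=1,\dots,R.$$
The residual is $E=T-\sum_tX_t$. The first sweep is ordinary deflation.

Unless stated otherwise, $\phi$ returns a best rank-1 approximation, with ties broken arbitrarily. This is the setting of the convergence analysis in [1]. An update then never increases $\|E\|$, and so it moves its term by at most $2\|E\|$.

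We say that DCPD *stalls around* $T^\circ$ if there are $c>0$ and a neighborhood of $T^\circ$ in $V$ such that, for every input in this neighborhood, $\|E\|\ge c$ after every sweep.

Suppose that DCPD stalls around a tensor of rank at most $r$. A tensor depends continuously on its factor matrices, so DCPD fails on a nonempty open set of factor matrices with $r$ columns. Failure thus has positive probability under every distribution of the factors with full support. By rescaling, the same holds for independent uniform entries in $[-1,1]$ (real and imaginary parts, if $\mathbb K=\mathbb C$).

### B. Sequential rank-1 approximation and projection

For $N=3$, the SeROAP method of [1], denoted here by $\psi$, can be written as follows.

1. Compute a dominant left singular vector $u$ of the mode-1 unfolding $Y_{(1)}$.
2. Contract the first mode of $Y$ with $\bar u$, and compute a best rank-1 approximation $v\otimes w$ of the resulting matrix.
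3. Return the orthogonal projection of $Y$ onto $\mathbb K^{I_1}\otimes v\otimes w$.

## IV. Rank-1 Approximation

The two lemmas below describe these methods near a rank-1 tensor.

**Lemma IV.1.** *There is a constant $C$, depending only on the format, such that*
$$\|(I-P_X)(Z-X)\|\le C\,\|Z-X\|^2/\|X\| \tag{1}$$
*for all $X\in\mathcal S$ and all $Z$ of rank at most one. Moreover:*

*(a) If $F\perp\operatorname{Tan}(X)$ and $\|F\|\le\|X\|/(4C)$, then $\|\phi(X+F+H)-X\|\le4\|H\|$ for every $H$.*

*(b) $\phi(X+E)=X+P_XE+O(\|E\|^2/\|X\|)$ as $\|E\|/\|X\|\to0$.*

*Proof.* By scaling and unitary changes of basis, it suffices to prove (1) for one $X$. Near $X$, it holds because $\mathcal S$ is smooth. Away from $X$, it holds because the left side is at most $\|Z-X\|$.

For (a), put $d=\phi(X+F+H)-X$. Optimality and (1) give
$$0\ge\|d\|^2-2\operatorname{Re}\langle F+H,d\rangle\ge\tfrac12\|d\|^2-2\|H\|\|d\|.$$

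For (b), put $Z=\phi(X+E)$ and $d=Z-X$. Then $\|d\|\le2\|E\|$, and stationarity gives $P_Z(E-d)=0$. Since $P_Z-P_X=O(\|d\|/\|X\|)$, we get $P_Xd=P_XE+O(\|E\|^2/\|X\|)$. The normal component of $d$ is bounded by (1). ∎

**Lemma IV.2.** *SeROAP is smooth near every $X\in\mathcal S$, and $D\psi(X)=P_X$.*

*Proof.* Near $X$, both dominant singular values used by the method are simple, which gives smoothness. Since $\psi$ fixes $\mathcal S$, its derivative is the identity on $\operatorname{Tan}(X)$.

Let $X=\lambda u\otimes v\otimes w$ with unit factors and $\lambda>0$, and let $Y=X+E$ with $E\perp\operatorname{Tan}(X)$. Then
$$Y_{(1)}Y_{(1)}^H=\lambda^2uu^H+E_{(1)}E_{(1)}^H,$$
so the first step returns $u+O(\|E\|^2)$, up to a phase. The contracted matrix is $\lambda v\otimes w+E'+O(\|E\|^2)$, where $E'\in v^\perp\otimes w^\perp$ and $\|E'\|\le\|E\|$. Its best rank-1 approximation is $\lambda v\otimes w+O(\|E\|^2)$. Hence $\psi(Y)=X+O(\|E\|^2)$, and the derivative vanishes on the normal space. ∎

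To first order, an update therefore multiplies the residual by $I-P_X$. We will use the following standard fact. If $P_1,\dots,P_R$ are orthogonal projectors whose ranges have sum $W$, then the product $(I-P_R)\cdots(I-P_1)$ fixes $W^\perp$ pointwise, preserves $W$, and satisfies
$$\big\|(I-P_R)\cdots(I-P_1)|_W\big\|_{\rm op}<1. \tag{2}$$
Indeed, a vector whose norm is preserved must be orthogonal to every range.

## V. Deflation

### A. Failure when the rank is known

The first example is a small perturbation of a tensor that has a two-parameter family of decompositions. Deflation selects one member of the family. We choose the perturbation so that a barrier separates this member from the true decomposition.

**Theorem V.1.** *Let $\mathbb K=\mathbb R$, $N\ge3$, $r\ge3$ and $I_1,\dots,I_N\ge r$. There is a tensor of rank $r$ around which DCPD with $R=r$ stalls.*

*Proof.* We treat the format $3\times3\times3$ with $r=3$, and extend the example in the last step.

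*Step 1: the tensor.* Fix a large $\rho\ge2$ and set
$$A=\begin{bmatrix}\rho&0\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}1&1/\rho\\0&0\end{bmatrix},\qquad G=\begin{bmatrix}5&2\\2&1\end{bmatrix}.$$
Let $\gamma$ be the largest eigenvalue of $G$. Since $G$ is positive definite, $I-G/\gamma=hh^{\mathsf T}$ with $\|h\|<1$. Put $b=(h_1,h_2,\sqrt{1-\|h\|^2})$. This is a unit vector with $b_3\ne0$, and every $2\times2$ matrix $Z$, padded on the left side below, satisfies
$$\gamma\|(I-bb^{\mathsf T})Z\|^2=\operatorname{tr}(Z^{\mathsf T}GZ). \tag{3}$$
With $v=\sqrt\gamma\,e_2+e_3$, define
$$T_0=\rho^2e_2\otimes b\otimes e_3+e_1\otimes A,\qquad T_1=v\otimes B.$$
For $\eta>0$,
$$T_0+\eta T_1=\rho^2e_2\otimes b\otimes e_3+(\rho e_1+\eta v)\otimes B+e_1\otimes(A-\rho B).$$
Both $B$ and $A-\rho B$ have rank one, and the three factor matrices of this decomposition are invertible. The tensor therefore has rank 3. We show that, for small $\eta$, DCPD fails on every $T$ with
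$$\|T-T_0-\eta T_1\|<\eta^2. \tag{4}$$
Implicit constants may depend on $\rho$, but not on $\eta$ or $T$.

*Step 2: decompositions of $T_0$.* For small $\xi=(y,z)$, put
$$Z_\xi=\begin{bmatrix}1&y\\z&0\end{bmatrix},\qquad S_\xi=\operatorname{span}\{A,Z_\xi\}.$$
The polynomial $\det(Z_\xi-tA)$ has two simple real roots, near $0$ and $1/\rho$. So $S_\xi$ is spanned by two rank-1 matrices $A_1(\xi),A_2(\xi)$ with sum $A$. They depend smoothly on $\xi$, with $A_1(0)=\rho e_1e_1^{\mathsf T}$ and $A_2(0)=e_2e_2^{\mathsf T}$. Thus
$$X(\xi)=\big(\rho^2e_2\otimes b\otimes e_3,\ e_1\otimes A_1(\xi),\ e_1\otimes A_2(\xi)\big)$$
is a decomposition of $T_0$. These triples form an embedded surface in $\mathcal S^3$, because $\xi$ is recovered smoothly from the plane $S_\xi$.

Let $W_\xi$ be the sum of the three tangent spaces at $X(\xi)$. It consists of the tensors $\sum_i e_i\otimes Y_i$ such that

- $Y_1$ is an arbitrary $3\times3$ matrix;
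- $Y_2\in S_\xi\oplus\{bx^{\mathsf T}+x'e_3^{\mathsf T}:x,x'\in\mathbb R^3\}$;
- $Y_3\in S_\xi\oplus\mathbb R\,be_3^{\mathsf T}$.

For the first slice, the last two terms supply all matrices with zero $(3,3)$ entry, and the first term supplies $be_3^{\mathsf T}$. The other two sums are direct because $b_3\ne0$. Consequently
$$\dim W_\xi=9+7+3=19=\dim\mathcal S^3-2. \tag{5}$$

*Step 3: the error along the surface.* Put $g(\xi)=\operatorname{dist}(T_1,W_\xi)^2$. By (3) and the description of $W_\xi$, this is the sum of the squared distances from $B$ to $S_\xi$ for the two quadratic forms $\|Z\|^2$ and $\operatorname{tr}(Z^{\mathsf T}GZ)$.

Minimizing each form over $\begin{bmatrix}x&y\\z&0\end{bmatrix}+\mathbb RA$ gives
$$Q_1(x,y,z)=k_1x^2+y^2+z^2,$$
$$Q_2(x,y,z)=k_2\big(x-2\rho y+\tfrac25z\big)^2+y^2+\tfrac15z^2,$$
where $k_1=(\rho^2+1)^{-1}$ and $k_2=(\rho^2+\frac15)^{-1}$. In these coordinates, $B=(1,1/\rho,0)$ and $Z_\xi=(1,y,z)$. Hence
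$$g=\sum_{i=1}^2\big(Q_i(B)-f_i\big),\qquad f_i=\frac{Q_i(Z_\xi,B)^2}{Q_i(Z_\xi)},\qquad Q_i(B)=k_i+\rho^{-2}.$$
With $s=-2\rho y+\frac25z$, and up to errors $O(\|\xi\|^3)$,
$$f_1=\frac{(k_1+y/\rho)^2}{k_1+y^2+z^2}=k_1+\frac{2y}\rho+\frac{y^2}{\rho^2}-z^2,$$
$$f_2=\frac{(k_2(1+s)-y/\rho)^2}{k_2(1+s)^2+y^2+z^2/5}=k_2-\frac{2y}\rho(1-s)+\frac{y^2}{5\rho^2}-\frac{z^2}5.$$
The linear terms cancel, and
$$g(\xi)=\frac2{\rho^2}+\Big(4-\frac6{5\rho^2}\Big)y^2-\frac4{5\rho}yz+\frac65z^2+O(\|\xi\|^3).$$
The quadratic part is positive definite for $\rho\ge2$. So $g$ has a strict local minimum at $0$, and $g(0)>0$.

*Step 4: the barrier.* Extend $\xi$ to smooth local coordinates $(\xi,w)$ on $\mathcal S^3$ in which $X(\xi)$ is the point $(\xi,0)$. The sum of the three terms is then
$$T_0+L_\xi w+O(\|w\|^2).$$
By (5), the linear map $L_\xi$ is injective with range $W_\xi$.

Choose $\delta>0$ so small that two properties hold on the box $\mathcal B=\{\|\xi\|,\|w\|\le2\delta\}$. The distance of this sum from $T_0$ is at least a constant multiple of $\|w\|$, and $g(\xi)>g(0)$ for $\xi\ne0$. Choose $\theta>0$ with
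$$g(0)<\theta^2<\min_{\delta\le\|\xi\|\le2\delta}g(\xi).$$

Let $T$ satisfy (4), and consider a point of $\mathcal B$ with $\|E\|\le\theta\eta$. It has $\|w\|=O(\eta)$. Therefore $E=\eta T_1-L_\xi w+O(\eta^2)$, and $\|E\|\ge\eta\sqrt{g(\xi)}-O(\eta^2)$. For small $\eta$, every such point thus satisfies
$$\|\xi\|<\delta,\qquad\|w\|<\delta,\qquad\|E\|\ge\tfrac12\eta\sqrt{g(0)}. \tag{6}$$
The next update does not increase $\|E\|$ and moves the point by $O(\eta)$. The new point is still in $\mathcal B$, so it also satisfies (6). By induction, (6) holds forever.

*Step 5: DCPD enters the trap.* The three terms of $X(0)$ are pairwise orthogonal in at least two modes, and their norms are $\rho^2,\rho,1$. If $\rho$ was chosen large enough, three applications of Lemma IV.1(a) show that the first sweep ends within $O(\eta)$ of $X(0)$. By (1), its residual is
$$E=\eta T_1+D+O(\eta^2),\qquad D\in W_0,\quad\|D\|=O(\eta).$$
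During any fixed number $l$ of further sweeps, the terms stay within $O_l(\eta)$ of $X(0)$. Lemma IV.1(b) and (2) then give
$$\|E\|\le\eta\sqrt{g(0)}+C'q^{\,l}\eta+O_l(\eta^2),$$
where $q<1$ and $C'$ do not depend on $l$. Take $l$ large, and then $\eta$ small. The iterate lies in $\mathcal B$ and has $\|E\|\le\theta\eta$, so Step 4 applies.

*Step 6: other ranks and formats.* Give all the tensors above the factor $e_1$ in modes $4,\dots,N$. Add the terms $\rho^{j-1}e_j^{\otimes N}$, $4\le j\le r$, to $T_0$ and to $X(\xi)$, and list the terms by decreasing norm. The first unfolding shows that $T_0+\eta T_1$ has rank $r$.

The space $W_\xi$ gains the tangent spaces of the new terms. For each mode, it also gains the span of the tensors obtained from the three old terms by replacing their factor in that mode with a vector orthogonal to the old coordinates. These spaces are orthogonal to one another and to the original $3\times3\times3$ block. They create no new relation between tangent vectors, since the old factors are linearly independent in both modes 2 and 3. Hence $g$ is unchanged, $\dim W_\xi=\dim\mathcal S^r-2$, and Steps 4 and 5 apply as before. ∎

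The iterates in this example stay bounded. The failure is thus unrelated to diverging components, which are the usual difficulty in low-rank tensor approximation.

### B. Failure when the rank is overestimated

We now allow $R$ to exceed the rank. The next lemma adapts the capture argument for descent methods [16] to a perturbation of the input.

**Lemma V.2.** *Let $T^\circ=X_1^\circ+\cdots+X_R^\circ+F$ with $X^\circ\in\mathcal S^R$. Assume that*

*(i) for each $t$, $X_t^\circ$ is the unique best rank-1 approximation of both $\sum_{s\ge t}X_s^\circ+F$ and $X_t^\circ+F$;*

*(ii) $X^\circ$ is a strict local minimizer of $\|T^\circ-\sum_tX_t\|$ on $\mathcal S^R$.*

*Then, for every $\epsilon>0$, all inputs sufficiently close to $T^\circ$ satisfy $\|E-F\|\le\epsilon$ after every sweep.*

*Proof.* By compactness, if $Y$ has a unique best rank-1 approximation, then all best approximations of nearby tensors are close to it.

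Let $\mathcal B_1$ be a small compact ball around $X^\circ$ in $\mathcal S^R$ on which $X^\circ$ is the only minimizer. By (i), there is a smaller open ball $\mathcal B_0$ such that, for $T$ near $T^\circ$, each update maps $\mathcal B_0$ into $\mathcal B_1$. By (ii) and compactness, there is $c>0$ such that $\|E\|>\|F\|+c$ on $\mathcal B_1\setminus\mathcal B_0$ for all $T$ near $T^\circ$.

By (i) again, for $T$ close enough to $T^\circ$, the first sweep ends in $\mathcal B_0$ with $\|E\|<\|F\|+c$. Since $\|E\|$ never increases, the iterates cannot leave $\mathcal B_0$. As $\mathcal B_1$ is arbitrarily small, the conclusion follows. ∎

**Proposition V.3.** *Let $U_1,\dots,U_M\in\mathcal S$ have linearly independent tangent spaces, with $U_s\perp\operatorname{Tan}(U_t)$ for $s\ne t$. Let $m_1<\cdots<m_M$ be integers. For all small $\varepsilon>0$ and all $R<M$, DCPD stalls around $\sum_t\varepsilon^{m_t}U_t$.*

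*Proof.* Put $X_t^\circ=\varepsilon^{m_t}U_t$ and $F=\sum_{t>R}X_t^\circ\ne0$. Any sum of terms with indices above $t$ is orthogonal to $\operatorname{Tan}(X_t^\circ)$ and has norm $O(\varepsilon)\|X_t^\circ\|$. Lemma IV.1(a) with $H=0$ therefore gives condition (i).

By independence, there is $c>0$, not depending on $\varepsilon$, such that $\|\sum\tau_t\|^2\ge2c\sum\|\tau_t\|^2$ whenever $\tau_t\in\operatorname{Tan}(U_t)$. For $d_t=X_t-X_t^\circ$ small enough, (1) gives
$$\Big\|F-\sum_{t\le R}d_t\Big\|^2-\|F\|^2\ge\Big(c-\frac{2C\|F\|}{\min_{t\le R}\|X_t^\circ\|}\Big)\sum_{t\le R}\|d_t\|^2.$$
The fraction is $O(\varepsilon)$, which gives (ii). ∎

It remains to find such a sum whose rank is much smaller than its length. We use terms of the form
$$U_t=\bigotimes_{k=1}^N\big(e_{c_k(t)}\boxtimes\alpha_{t,k}\big), \tag{7}$$
where any two of the words $c(t)=(c_1(t),\dots,c_N(t))$ differ in at least two positions. We call the words $c(t)$ *codewords* and the nonzero vectors $\alpha_{t,k}$ *tags*. Then $U_s\perp\operatorname{Tan}(U_t)$ for $s\ne t$.

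The tensor space splits into orthogonal blocks indexed by all words, and each $\operatorname{Tan}(U_t)$ is the sum of its intersections with these blocks. It meets only the block $c(t)$ and the blocks that differ from $c(t)$ in one position $k$. In a block of the second kind, the intersection is the product of the tags of $U_t$, with the $k$th tag replaced by an arbitrary vector.

**Theorem V.4.** *Let $N\ge3$, $p\ge2$ and $I_1,\dots,I_N\ge2p$. Over $\mathbb R$ or $\mathbb C$, there is a tensor of rank at most $(N-1)2^Np$ around which DCPD stalls for every $R<p^{N-1}$. For $N=3$, this also holds when $\phi$ is SeROAP.*

*Proof.* For $0\le t<p^{N-1}$, let $c_1(t),\dots,c_{N-1}(t)$ be the digits of $t$ in base $p$, least significant first. Let $c_N(t)$ be their sum modulo $p$. Any $N-1$ positions of a codeword determine the last. Use the tag $\alpha_t=(1,2^t)$ in every mode of (7), and put
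$$T^\circ=\sum_t\varepsilon^tU_t.$$

*Rank.* Fix one of the two tag coordinates in each mode. Each of the $2^N$ resulting subtensors has the form
$$\sum_tz^t\,e_{c_1(t)}\otimes\cdots\otimes e_{c_N(t)}$$
for some $z>0$. Since $z^t=\prod_{k<N}(z^{p^{k-1}})^{c_k(t)}$, the weights can be absorbed into diagonal maps on the first $N-1$ modes. What remains is the multiplication tensor of $N-1$ polynomials of degree less than $p$, followed by reduction modulo $x^p-1$. Evaluation and interpolation give it rank at most $(N-1)(p-1)+1\le(N-1)p$. This proves the rank bound.

*Independence of the tangent spaces.* We argue block by block. A codeword block meets only one tangent space. Any other block meets exactly $N$ of them, belonging to distinct indices $t_1,\dots,t_N$, where $c(t_k)$ is obtained by correcting position $k$. Suppose that $\sum_kw_k=0$, where $w_k$ has some factor $x_k$ in mode $k$ and the factor $\alpha_{t_k}$ in every other mode.

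Fix $k$. Since $N\ge3$, there is a permutation $\pi$ of $\{1,\dots,N\}\setminus\{k\}$ without fixed points. In each mode $m\ne k$, apply a nonzero linear form that vanishes on $\alpha_{t_{\pi(m)}}$. For $l\ne k$, this annihilates $w_l$ in mode $\pi^{-1}(l)\ne l$. The tags are pairwise nonparallel vectors of $\mathbb K^2$, so $w_k$ is sent to a nonzero scalar times $x_k$. Hence $x_k=0$.

Padding with zeros creates no further relation, because the terms remain pairwise orthogonal when any one mode is omitted. Proposition V.3 now proves the first assertion.

*SeROAP.* Let $N=3$ and $X_t^\circ=\varepsilon^tU_t$. Let $Y$ be any sum of distinct terms $X_s^\circ$ with smallest index $t$. We claim that $\psi(Y)=X_t^\circ$ for small $\varepsilon$.

The products of the second and third factors of the terms are pairwise orthogonal. So $Y_{(1)}Y_{(1)}^H$ is block diagonal, with blocks indexed by $c_1$. As $Y/\varepsilon^t$ is close to $U_t$, its dominant eigenvalue is simple, and the eigenvector lies in block $c_1(t)$. Contraction retains only the terms with $c_1(s)=c_1(t)$. Their second factors are pairwise orthogonal, and so are their third factors. The dominant singular pair is therefore exactly that of $U_t$, and the final projection returns $X_t^\circ$.

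On input $T^\circ$, the first sweep thus returns $X^\circ=(X_0^\circ,\dots,X_{R-1}^\circ)$, and later sweeps fix this point. By Lemma IV.2 and homogeneity, all these updates are smooth in the input and the iterate nearby. With $F=\sum_{t\ge R}X_t^\circ$, the derivative of an update at $X^\circ$ acts on tangent vectors by
$$\tau_t\leftarrow-D\psi(U_t+\varepsilon^{-t}F)\sum_{s\ne t}\tau_s.$$
As $\varepsilon\to0$, this derivative of $\psi$ tends to $P_{U_t}$, and the limiting update multiplies $\sum_s\tau_s$ by $I-P_{U_t}$. By independence, $\|\sum_s\tau_s\|$ is a norm on the product of the tangent spaces. By (2), the derivative of a sweep is a strict contraction for this norm when $\varepsilon$ is small.

In local coordinates, a sweep therefore maps every small ball around $X^\circ$ into a strictly smaller one. Such a ball remains invariant for inputs close enough to $T^\circ$, and it contains the result of their first sweep. The residual stays close to $F\ne0$. ∎

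Taking $p=\lfloor r/((N-1)2^N)\rfloor$ gives the range announced in the introduction. For $n\times n\times n$ tensors with $n$ even, rank at most $8n$ is enough to defeat every $R<n^2/4$, whereas the generic rank is about $n^2/3$.

The exponent $N-1$ is optimal for traps of this kind. All iterates lie in the product of the mode spaces of $T$, which have dimension at most $r$. If $R>r^{N-1}$, the products of the last $N-1$ factors of the terms are linearly dependent. The first factors can then be moved without changing the sum, so no iterate is a strict local minimizer.

In the following formats, failure extends exactly to the generic rank.

**Corollary V.5.** *Let $N=2^m-1\ge7$. In $(\mathbb K^2)^{\otimes N}$ there is a tensor of rank at most $N+1$ around which DCPD stalls for every $R<2^N/(N+1)$.*

*Proof.* Let $\mathcal H$ be the binary Hamming code of length $N$. It has $2^N/(N+1)$ words and minimum distance 3, and its dual has $N+1$ words. For $c\in\mathcal H$, put $U_c=e_{c_1}\otimes\cdots\otimes e_{c_N}$. Its tangent space is spanned by the coordinate tensors within distance one of $c$, so these spaces are mutually orthogonal. Apply Proposition V.3 with the distinct exponents $m_c=\sum_kc_k2^k$. Character orthogonality gives
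$$\sum_{c\in\mathcal H}\varepsilon^{m_c}U_c=\frac1{N+1}\sum_{s\in\mathcal H^\perp}\bigotimes_{k=1}^N\big(e_0+(-1)^{s_k}\varepsilon^{2^k}e_1\big),$$
which proves the rank bound. ∎

The number $2^N/(N+1)$ is the complex generic rank of this format [13].

### C. Failure with a large residual

The residuals obtained so far are small. To make them large, we need terms of almost equal norm. Nearly orthogonal tags then provide the stability that separated scales provided above.

**Lemma V.6.** *Let $U_1,\dots,U_M$ have the form (7), with unit tags. Assume that*

*(a) whenever $c(s)$ and $c(t)$ differ in exactly two positions, the product of $|\langle\alpha_{s,k},\alpha_{t,k}\rangle|$ over the other positions is at most $\mu$, where $\mu<1/(2N-2)$;*

*(b) $\|U_t+\sum_{s=j}^{i}U_s\|_\sigma\le1$ whenever $t<j\le i\le M$.*

*If $\lambda_1>\cdots>\lambda_M>0$ and $R<M$, then Lemma V.2 applies to $X_t^\circ=\lambda_tU_t$ and $F=\sum_{t>R}\lambda_tU_t$.*

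*Proof.* Put $\lambda_{M+1}=0$. For $t<j\le M$, the tensor $Y=\lambda_tU_t+\sum_{s\ge j}\lambda_sU_s$ equals
$$(\lambda_t-\lambda_j)U_t+\sum_{i\ge j}(\lambda_i-\lambda_{i+1})\Big(U_t+\sum_{s=j}^iU_s\Big).$$
By (b), every unit rank-1 tensor $U$ satisfies $|\langle Y,U\rangle|\le(\lambda_t-\lambda_j)|\langle U_t,U\rangle|+\lambda_j$. Since $\langle Y,U_t\rangle=\lambda_t$, the unique best approximation of $Y$ is $\lambda_tU_t$. The choices $j=t+1$ and $j=R+1$ give (i).

For (ii), let $\tau_t\in\operatorname{Tan}(U_t)$. Each block meets at most $N$ tangent spaces. Two that meet the same block come from codewords at distance two. By (a), their components in this block have normalized inner product at most $\mu$ in modulus. Therefore
$$\Big\|\sum_t\tau_t\Big\|^2\ge\big(1-(N-1)\mu\big)\sum_t\|\tau_t\|^2. \tag{8}$$

Fix $t\le R$ and write $U_t=\bigotimes_ku_k$ with unit factors. A rank-1 tensor near $X_t^\circ$ has the form $X_t=\lambda_t(1+a)\bigotimes_k(u_k+\beta_k)$ with $\beta_k\perp u_k$. The linear part $\tau_t$ of $d_t=X_t-X_t^\circ$ is orthogonal to $F$, and
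$$\|\tau_t\|^2=\lambda_t^2\Big(|a|^2+\sum_k\|\beta_k\|^2\Big).$$
Contract $F$ with the vectors $\bar u_m$ for $m\notin\{k,l\}$. Only codewords that agree with $c(t)$ outside $\{k,l\}$ contribute. Their factors are orthonormal in both remaining modes, so the resulting matrix has operator norm at most $\mu\lambda_t$. Up to cubic terms,
$$2|\langle F,d_t\rangle|\le2\mu\lambda_t^2\sum_{k<l}\|\beta_k\|\|\beta_l\|\le(N-1)\mu\|\tau_t\|^2.$$
Together with (8), this gives
$$\Big\|F-\sum_{t\le R}d_t\Big\|^2-\|F\|^2\ge\big(1-2(N-1)\mu-o(1)\big)\sum_{t\le R}\|\tau_t\|^2,$$
which proves (ii). ∎

Recall that the tensor of $q\times q$ matrix multiplication has rank $q^{\omega+o(1)}$, where $2\le\omega<2.372$ [17]. In particular, $3/\omega>1.26$.

**Theorem V.7.** *Fix $\delta\in(0,1)$. In each case below, there are a tensor $T^\circ$ and a neighborhood of it on which DCPD satisfies*
$$\|E\|\ge(1-\delta)\|T\|$$
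*after every sweep, for every $R$ in the stated range.*

1. *$r$ is sufficiently large, $T^\circ\in\mathbb K^{r\times r\times r}$ has rank at most $r$, and $R\le r^{3/\omega-\delta}$.*
2. *$N$ is sufficiently large, $\mathbb K=\mathbb R$, $T^\circ$ has order $N$ and rank at most $N^{11}$, and $R\le\delta\,2^{N-2}$.*

*Proof.* In both cases we apply Lemma V.6 with weights that are powers of some $\zeta<1$. The $U_t$ are orthonormal, so $\|F\|^2/\|T^\circ\|^2\to1-R/M$ as $\zeta\to1$. Since $\sqrt{1-\delta}>1-\delta$, Lemma V.2 gives the conclusion for all $R\le\delta M$ once $\zeta$ is close enough to 1.

*Case 1.* Random sign vectors and Hoeffding's inequality provide unit vectors $\alpha_0,\dots,\alpha_{q-1}\in\mathbb R^m$, with $m=O(\log q)$, whose pairwise inner products are at most $1/5$ in modulus. For $0\le i,j,k<q$, put
$$U_{ijk}=(e_{ij}\boxtimes\alpha_k)\otimes(e_{jk}\boxtimes\alpha_i)\otimes(e_{ki}\boxtimes\alpha_j),$$
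with weight $\zeta^{i+qj+q^2k}$. Two distinct codewords agree in at most one position, and in that position they carry different tags. Thus (a) holds with $\mu=1/5$.

Given a unit rank-1 tensor $U$, let $x_{ij},y_{jk},z_{ki}$ be the norms of the blocks of its three unit factors. Then
$$\sum_{i,j,k}|\langle U_{ijk},U\rangle|\le\operatorname{tr}(xyz)\le\|x\|\|y\|\|z\|=1,$$
which gives (b).

Fixing one tag coordinate in each mode leaves the matrix multiplication tensor with weights of the form $f_1(i)f_2(j)f_3(k)$. These are absorbed by diagonal maps. Hence $T^\circ$ has rank at most $m^3q^{\omega+o(1)}=q^{\omega+o(1)}$, its dimensions are $mq^2$, and $M=q^3$.

Choose $\delta'>0$ with $3/(\omega+\delta')>3/\omega-\delta$, and take $q=\lfloor r^{1/(\omega+\delta')}\rfloor$. For large $r$, the rank and the dimensions are at most $r$, and $r^{3/\omega-\delta}\le\delta M$. Padding with zeros amounts to adding blocks that contain no codeword, which does not affect Lemma V.6.

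*Case 2.* Put $n=N-1$ and $m=n^{10}$. Given $s_1,\dots,s_m\in\{0,1\}^n$, define for each $c\in\{0,1\}^n$ of even Hamming weight $|c|$
$$\alpha_c=m^{-1/2}\big((-1)^{s_j\cdot c}\big)_{j\le m},\qquad U_c=(-1)^{|c|/2}e_{c_1}\otimes\cdots\otimes e_{c_n}\otimes\alpha_c. \tag{9}$$
This has the form (7), with scalar tags in the first $n$ modes and a single block in the last. Order the $M=2^{N-2}$ terms by $\nu(c)=\sum_kc_k2^{k-1}$, and give them the weights $\zeta^{\nu(c)}$. The Appendix shows that the $s_j$ can be chosen so that (a) and (b) hold.

Up to diagonal maps, each of the $m$ slices along the last mode has entries $\operatorname{Re}(\mathrm i^{|c|})$. These depend only on $|c|$. By Vandermonde interpolation, the slice is a real combination of $n+1$ tensors $(1,x)^{\otimes n}$. The rank of $T^\circ$ is therefore at most $(n+1)m\le N^{11}$. ∎

## VI. Conclusion

Globally optimal rank-1 approximations do not make iterative deflation converge almost surely. We proved that DCPD stalls on open sets (i) with the correct number of terms, for every real rank $r\ge3$; (ii) with any number of terms up to a constant multiple of $r^{N-1}$; and (iii) with almost all of the tensor left in the residual, for superlinearly or even exponentially many terms.

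These results exclude success with probability one under every distribution of the factors with full support. They do not contradict the existence of some favorable distribution, which is what the conjecture in [1] literally asks for, nor the high success rates observed there. They also do not decide the question of [12], which concerns random initialization. We have not settled rank two, small complex ranks, or almost sure convergence when $R$ is much larger than $r^{N-1}$.

## Appendix: Choice of the Tags in (9)

Choose $s_1,\dots,s_m$ independently and uniformly. We show that both assumptions of Lemma V.6 hold with probability tending to one as $n\to\infty$.

If $c$ and $c'$ differ exactly in positions $k$ and $l$, then $\langle\alpha_c,\alpha_{c'}\rangle$ is an average of $m$ independent signs and depends only on $\{k,l\}$. Hoeffding's inequality and a union bound give (a) with $\mu=1/(4n)$.

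For (b), let $J$ consist of one even word together with all even words in a later interval of values of $\nu$. There are at most $8^n$ such sets. For $\theta\in\mathbb R^n$, let $u_c(\theta)$ be the entries of $\bigotimes_k(\cos\theta_k,\sin\theta_k)$, and put
$$f_s(\theta)=\sum_{c\in J}(-1)^{|c|/2+s\cdot c}\,u_c(\theta).$$
Over the reals,
$$\Big\|\sum_{c\in J}U_c\Big\|_\sigma^2=\max_\theta\frac1m\sum_{j=1}^mf_{s_j}(\theta)^2. \tag{10}$$
Character orthogonality gives
$$\mathbb E_sf_s(\theta)^2=\sum_{c\in J}u_c(\theta)^2\le\sum_{|c|\text{ even}}u_c(\theta)^2=\frac{1+\prod_k\cos2\theta_k}2. \tag{11}$$

*Uniform concentration.* An interval of integers in $[0,2^n)$ splits into at most $2n$ dyadic intervals. So $J$ is the set of even words in a disjoint union of at most $2n+1$ subcubes. The contribution of a subcube to $f_s$ is the real part of a product whose $k$th factor is $\cos\theta_k$, $\pm\mathrm i\sin\theta_k$ or $e^{\pm\mathrm i\theta_k}$. Hence $|f_s|\le2n+1$.

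Put $D=m^{-1}\sum_jf_{s_j}^2-\mathbb E_sf_s^2$. This is a trigonometric polynomial of degree at most two in each variable. Bernstein's inequality states that $\|P'\|_\infty\le d\|P\|_\infty$ for a trigonometric polynomial $P$ of degree $d$. It gives
$$\|\partial_kD\|_\infty\le2\|D\|_\infty,\qquad\|\partial_k\partial_lD\|_\infty\le4\|D\|_\infty. \tag{12}$$
Take a uniform grid with $13n$ points on each circle. Every $\theta$ is within $1/(4n)$ of a grid point in each coordinate. By (12), $\|D\|_\infty$ is at most twice the maximum of $|D|$ on the grid.

By Hoeffding's inequality, the probability that $|D|>1/(10n^2)$ for some $J$ and some grid point is at most
$$2\cdot8^n(13n)^n\exp\Big(-\frac{m}{50n^4(2n+1)^4}\Big),$$
which tends to zero for $m=n^{10}$. We may thus assume that $\|D\|_\infty\le1/(5n^2)$ for every $J$.

*The exact bound.* Write $\theta=\theta^0+\vartheta$ with $\theta^0\in(\pi/2)\mathbb Z^n$ and $a=\max_k|\vartheta_k|\le\pi/4$. At $\theta^0$, exactly one entry $u_{c^0}$ is nonzero.

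If $c^0\in J$, then $f_s(\theta)=\pm1+O(\|\vartheta\|^2)$, because every other word of $J$ differs from $c^0$ in at least two positions. Otherwise $f_s(\theta)=O(\|\vartheta\|)$. In both cases, the value and gradient of $f_s^2$ at $\theta^0$ do not depend on $s$. So $D$ and its gradient vanish at $\theta^0$, and Taylor's formula with (12) gives
$$|D(\theta)|\le2n^2a^2\|D\|_\infty\le\tfrac25a^2\le\sin^2a.$$
The right side of (11) is at most $(1+\cos2a)/2=\cos^2a$. The average in (10) is therefore at most $1$ for every $\theta$, which proves (b). ∎

## References

[1] A. P. da Silva, P. Comon, and A. L. F. de Almeida, "Rank-1 tensor approximation methods and application to deflation," arXiv:1508.05273, 2015.

[2] A. P. da Silva, P. Comon, and A. L. F. de Almeida, "An iterative deflation algorithm for exact CP tensor decomposition," in *Proc. IEEE ICASSP*, 2015.

[3] T. G. Kolda and B. W. Bader, "Tensor decompositions and applications," *SIAM Review*, vol. 51, 2009.

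[4] C. J. Hillar and L.-H. Lim, "Most tensor problems are NP-hard," *J. ACM*, vol. 60, 2013.

[5] T. Zhang and G. H. Golub, "Rank-one approximation to high order tensors," *SIAM J. Matrix Anal. Appl.*, vol. 23, 2001.

[6] A. Stegeman and P. Comon, "Subtracting a best rank-1 approximation may increase tensor rank," *Linear Algebra Appl.*, vol. 433, 2010.

[7] N. Vannieuwenhoven, J. Nicaise, R. Vandebril, and K. Meerbergen, "On generic nonexistence of the Schmidt–Eckart–Young decomposition for complex tensors," *SIAM J. Matrix Anal. Appl.*, vol. 35, 2014.

[8] Á. Ribot, E. Horobet, A. Seigal, and E. Teixeira Turatti, "Decomposing tensors via rank-one approximations," arXiv:2411.15935, 2024.

[9] A. Anandkumar, R. Ge, and M. Janzamin, "Guaranteed non-orthogonal tensor decomposition via alternating rank-1 updates," arXiv:1402.5180, 2014.

[10] X. Wang, C. Wu, J. D. Lee, T. Ma, and R. Ge, "Beyond lazy training for over-parameterized tensor decomposition," in *Proc. NeurIPS*, 2020.

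[11] D. Arvanitakis, V. Srinivas, and A. Vijayaraghavan, "Guarantees for alternating least squares in overparameterized tensor decompositions," in *Proc. NeurIPS*, 2025.

[12] D. Arvanitakis, V. Srinivas, and A. Vijayaraghavan, "Open problem: How much overparametrization is needed for ALS in tensor decomposition?" in *Proc. COLT*, PMLR 336, pp. 7105–7110, 2026.

[13] M. V. Catalisano, A. V. Geramita, and A. Gimigliano, "Ranks of tensors, secant varieties of Segre varieties and fat points," *Linear Algebra Appl.*, vol. 355, 2002.

[14] H. Derksen, "On the nuclear norm and the singular value decomposition of tensors," *Found. Comput. Math.*, vol. 16, 2016.

[15] Z. Li, Y. Nakatsukasa, T. Soma, and A. Uschmajew, "On orthogonal tensors and best rank-one approximation ratio," *SIAM J. Matrix Anal. Appl.*, vol. 39, 2018.

[16] D. P. Bertsekas, *Nonlinear Programming*, 2nd ed. Athena Scientific, 1999.

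[17] J. Alman, R. Duan, V. Vassilevska Williams, Y. Xu, Z. Xu, and R. Zhou, "More asymmetry yields faster matrix multiplication," in *Proc. SODA*, 2025.
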